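\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}
\newcommand{\ii}[2]{\llbracket #1,#2 \rrbracket}

\title{A Short Proof of the Padakandla--Sundaresan Theorem\\ on Linear Ascending Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Padakandla and Sundaresan gave a finite algorithm that minimizes a separable convex function under linear ascending constraints. We give a short, self-contained proof of their correctness theorem. The three cases of the algorithm are instances of one rule: lower a common slope until a constraint becomes tight, and fix the variables of that constraint. One comparison then shows that the required roots exist, that the slopes decrease, and that the output is feasible. One summation by parts shows that the output is optimal. No Lagrange multipliers or polymatroid theory are needed.
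\end{abstract}

\section{Problem description}
\label{sec:problem}

Fix cost functions $g_1,\dots,g_L$ with these properties:
\begin{itemize}
\item each $g_m$ is strictly convex and continuously differentiable on an open interval $(a_m,b_m)$, possibly unbounded, that contains $0$;
\item the derivatives $h_m:=g_m'$ are ordered at the origin,
\begin{equation}\label{eq:order}
h_1(0)\le h_2(0)\le\dots\le h_L(0);
\end{equation}
\item the range $\mathbb{E}_m$ of each $h_m$ contains $h_1(0)$.
\end{itemize}
Fix also upper bounds $\beta_m\in(0,b_m]$ and numbers $\alpha_1,\dots,\alpha_K\ge0$, where $K\ge L$. Put
\[
s_l:=\sum_{m=1}^{l}\alpha_m\quad(0\le l<L),\qquad s_L:=\sum_{m=1}^{K}\alpha_m,
\]
so that $0=s_0\le s_1\le\dots\le s_L$. The problem is to minimize $G(y):=\sum_{m=1}^L g_m(y_m)$ over the \emph{feasible} vectors, meaning the vectors $y$ in the domain of $G$ with
\begin{align}
0\le y_m&\le\beta_m, && m=1,\dots,L,\label{eq:box}\\
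y_1+\dots+y_l&\ge s_l, && l=1,\dots,L-1,\label{eq:asc}\\
y_1+\dots+y_L&=s_L.\label{eq:total}
\end{align}
This is the setting of Padakandla \& Sundaresan \cite{PS}. They also assume $s_{L-1}<s_L\le\sum_m\beta_m$, which we shall not use. Their main result \cite[Thm.~1]{PS} is the correctness of an algorithm for this problem, one that extends those of Morton, von Randow \& Ringwald \cite{MRR} and Viswanath \& Anantharam \cite{VA}.

The proof in \cite{PS} has a lemma for each of the three cases of the algorithm. It then labels the variables, constructs four kinds of Lagrange multipliers, and checks the Karush--Kuhn--Tucker conditions case by case. Akhil, Singh \& Sundaresan \cite{ASS} gave a second proof, through polymatroids. Akhil \& Sundaresan \cite{AS} extended that approach to nonsmooth costs, relying on the description of the feasible set as a base polytope \cite{MRR} and on Groenevelt's optimality criterion \cite{Gro}. Wang \cite{Wang} and D'Amico, Sanguinetti \& Palomar \cite{DSP} analyze related algorithms that do not require \eqref{eq:order}, again by means of multipliers.

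The proof given here uses only the intermediate value theorem and the tangent line inequality. Two of its ideas are borrowed. Moving a common level and freezing the variables of each constraint that becomes tight is the principle of Fujishige's monotone algorithm \cite{Fuj}, of its extension to separable convex costs by Gupta, Goemans \& Jaillet \cite{GGJ}, and of max-min fair rate allocation \cite[Sec.~6.5]{BG}. Summation by parts along a chain of tight sets is the classical way to justify Edmonds' greedy algorithm \cite{Edm}. The simplification comes from applying these ideas directly to the constraints as written, with the sign, ascending and equality constraints treated alike. The analysis of an iteration then no longer depends on which case is executed.

Section \ref{sec:main} states the algorithm and the theorem, Section \ref{sec:examples} follows one run, and Section \ref{sec:proofs} contains the proof.

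\section{The Main Results}
\label{sec:main}

The following notation is used throughout.
\begin{itemize}
\item $\ii{i}{j}$ is the set of integers $m$ with $i\le m\le j$.
\item For $\theta$ in the interval $\mathbb{E}_m$, let $H_m(\theta):=\min\{h_m^{-1}(\theta),\beta_m\}$. This function is continuous and nondecreasing, takes its values in $(a_m,b_m)$, and vanishes exactly at $h_m(0)$.
\item Consider an inequality $\sum_{m\in U}y_m\ge r$ with $U\neq\emptyset$. Its \emph{threshold}, if it exists, is the least $\theta\ge h_1(0)$ in $\bigcap_{m\in U}\mathbb{E}_m$ with $\sum_{m\in U}H_m(\theta)=r$. The inequality \emph{holds at level} $\rho$ if $\rho\ge h_1(0)$ lies in $\bigcap_{m\in U}\mathbb{E}_m$ and $\sum_{m\in U}H_m(\rho)\ge r$.
\item The roots used in \cite{PS} are thresholds. For $1\le i\le l<L$ and $1\le i\le j\le L$, respectively,
\begin{align*}
\theta_i^l&\ \text{ is the threshold of }\ y_i+\dots+y_l\ge s_l-s_{i-1},\\
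\Theta_i^j&\ \text{ is the threshold of }\ y_i+\dots+y_j\ge s_L-s_{i-1}.
\end{align*}
\end{itemize}

Here is the algorithm of \cite{PS}, without the labels that serve only the original proof. When iteration $n$ begins, the unset variables are those with indices in $\ii{i_n}{j_n}$.

\begin{algorithm}\label{alg}\leavevmode
\begin{itemize}
\item \textbf{Step 1.} Start with $n=1$ and $(i_1,j_1)=(1,L)$.
\item \textbf{Step 2.} If $i_n>j_n$, put $N=n-1$ and return $y^*$.
\item \textbf{Step 3.} Write $(i,j)=(i_n,j_n)$ and compute
\[
\xi_n=\max\bigl\{\Theta_i^j,\ h_j(0),\ \theta_i^l\ \ (i\le l<j)\bigr\}.
\]
Execute one applicable case below, increase $n$ by one, and go back to Step 2.
\item \textbf{Case 3(a):} $\xi_n=\Theta_i^j$. Set $y_m^*=H_m(\xi_n)$ for $m\in\ii{i}{j}$, and $(i_{n+1},j_{n+1})=(j+1,j)$.
\item \textbf{Case 3(b):} $\xi_n=h_j(0)$. Set $y_j^*=0$, and $(i_{n+1},j_{n+1})=(i,j-1)$.
\item \textbf{Case 3(c):} $\xi_n=\theta_i^t$ with $i\le t<j$. Set $y_m^*=H_m(\xi_n)$ for $m\in\ii{i}{t}$, and $(i_{n+1},j_{n+1})=(t+1,j)$.
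\end{itemize}
\end{algorithm}

\noindent\emph{Remark}: In \cite{PS} the first applicable case and the largest $t$ are taken. Our proof allows ties to be broken in any way.

\begin{thm}[{Padakandla \& Sundaresan \cite[Thm.~1]{PS}}]\label{thm:main}
Suppose that $\theta_1^1,\dots,\theta_1^{L-1}$ and $\Theta_1^L$ exist. Then:
\begin{itemize}
\item the roots $\Theta_{i_n}^{j_n}$ and $\theta_{i_n}^l$, $l\in\ii{i_n}{j_n-1}$, exist whenever $i_n\le j_n$;
\item Algorithm \ref{alg} stops after $N\le L$ iterations;
\item its output $y^*$ is feasible and minimizes $G$ over the feasible vectors.
\end{itemize}
\end{thm}

The proof keeps track of the $2L$ \emph{covering constraints}
\[
y_m\ge0\quad(\text{\emph{sign} constraint }m),\qquad
y_1+\dots+y_l\ge s_l\quad(\text{\emph{prefix} constraint }l),
\]
where $m,l\in\ii{1}{L}$. A covering constraint is \emph{open} in an iteration if it contains a variable that is unset when the iteration begins. We regard it as an inequality in its unset variables, with the values already set substituted. Its threshold may therefore change from one iteration to the next. The key point is that it can never rise.

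\section{Examples}
\label{sec:examples}

One small instance shows all three cases and an active upper bound. It is not used in the proof.

\begin{example}
Let $K=L=4$ and $g_m(x)=x^2/2+v_mx$ on $\mathbb{R}$, with $v=(0,0,1,4)$. Take $\alpha=(5,0,1,2)$ and $\beta=(\infty,1,\infty,\infty)$. Then $H_m(\theta)=\min\{\theta-v_m,\beta_m\}$. The table lists the thresholds of the open constraints, with $\xi_n$ in bold.
\[
\begin{array}{c|cccc|cccc|c|l}
 &\multicolumn{4}{c|}{\text{prefix }l}&\multicolumn{4}{c|}{\text{sign }m}& & \\
n&1&2&3&4&1&2&3&4&\text{Case}&\text{values set}\\ \hline
1&\mathbf{5}&4&3&4&0&0&1&4&\text{3(c)}&y_1^*=5\\
2& &0&1&7/2& &0&1&\mathbf{4}&\text{3(b)}&y_4^*=0\\
3& &0&1&\mathbf{3}& &0&1& &\text{3(a)}&y_2^*=1,\ y_3^*=2
\end{array}
\]
Each iteration selects the largest threshold in its row, and no threshold increases down a column. For feasible $y$, inequality \eqref{eq:abel} below reads
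\[
G(y)-G(y^*)\ge(5-4)(y_1-5)+(4-3)(y_1-5+y_4)\ge0 .
\]
\end{example}

\section{Proofs}
\label{sec:proofs}

\subsection{Preliminaries}

\begin{lemma}\label{lem:ivt}
If $r\ge0$ and the inequality $\sum_{m\in U}y_m\ge r$ holds at level $\rho$, then its threshold exists and is at most $\rho$.
\end{lemma}

\begin{proof}
The function $\sum_{m\in U}H_m$ is defined and continuous on $[h_1(0),\rho]$. It is at most $0$ at the left end, by \eqref{eq:order}, and at least $r$ at the right end. So the points of this interval where it equals $r$ form a nonempty closed set, which has a least element.
\end{proof}

Whenever an iteration begins with pointers $i\le j$, we have
\begin{equation}\label{eq:inv}
y_1^*+\dots+y_{i-1}^*=s_{i-1}\qquad\text{and}\qquad y_m^*=0\ \text{ for }m>j.
\end{equation}
Indeed, Case 3(c) adds $s_t-s_{i-1}$ to the sum, Case 3(b) sets a zero, and Case 3(a) ends the run. The open constraints are therefore
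\begin{equation}\label{eq:open}
y_m\ge0\quad(m\in\ii{i}{j}),\qquad
\sum_{m=i}^{\min\{l,j\}}y_m\ge s_l-s_{i-1}\quad(l\in\ii{i}{L}).
\end{equation}
All the right sides are nonnegative, as Lemma \ref{lem:ivt} requires.

\begin{lemma}\label{lem:rule}
The roots needed in an iteration exist if and only if every open constraint has a threshold. When they exist, the iteration obeys the following rule.
\begin{quote}
\textup{(R)} Choose an open constraint with the largest threshold, $\xi_n$, and give each of its unset variables $y_m$ the value $H_m(\xi_n)$.
\end{quote}
\end{lemma}

\begin{proof}
By \eqref{eq:open}, the numbers $\Theta_i^j$, $h_j(0)$ and $\theta_i^l$ $(i\le l<j)$ are the thresholds of prefix constraint $L$, sign constraint $j$ and prefix constraint $l$. The other open constraints do not affect the maximum: a sign constraint $m<j$ has threshold $h_m(0)\le h_j(0)$, and a prefix constraint $l\ge j$ holds at level $\Theta_i^j$, so by Lemma \ref{lem:ivt} it has a threshold no greater than $\Theta_i^j$. Cases 3(a), 3(b) and 3(c) apply (R) to prefix constraint $L$, sign constraint $j$ and prefix constraint $t$, respectively.
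\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Existence, termination and feasibility.} Suppose that every open constraint has a threshold in iteration $n$. For $n=1$ this is the hypothesis, by Lemma \ref{lem:rule}. Take any open constraint, and let $\rho\le\xi_n$ be its threshold. The constraint is satisfied if each of its unset variables $y_m$ is given the value $H_m(\rho)$. Those that iteration $n$ sets receive instead
\[
H_m(\xi_n)\ge H_m(\rho),
\]
which keeps it satisfied. Hence, after the iteration,
\begin{itemize}
\item if the constraint is no longer open, the values set satisfy it;
\item if it is still open, it holds at level $\rho$, so by Lemma \ref{lem:ivt} its new threshold exists and is at most $\rho\le\xi_n$.
\end{itemize}
By induction and Lemma \ref{lem:rule}, the roots exist in every iteration. Every iteration sets a variable, so the run stops after $N\le L$ iterations. The second item gives
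\begin{equation}\label{eq:mono}
\xi_1\ge\xi_2\ge\dots\ge\xi_N,
\end{equation}
and the first shows that $y^*$ satisfies all the covering constraints. By the definition of $H_m$, the vector $y^*$ lies in the domain of $G$ and respects the upper bounds. Finally, by \eqref{eq:inv}, its sum is $s_L$ if the run ends with Case 3(a), and $s_{i_N-1}\le s_L$ if it ends with Case 3(b). Together with prefix constraint $L$, this gives \eqref{eq:total}. Thus $y^*$ is feasible.

\medskip
\noindent\emph{Optimality.} Let $y$ be feasible. If $y_m^*=H_m(\xi_n)$ is set in iteration $n$, then either $h_m(y_m^*)=\xi_n$, or $h_m(y_m^*)<\xi_n$ and $y_m\le\beta_m=y_m^*$. In both events, convexity gives
\begin{equation}\label{eq:tangent}
g_m(y_m)-g_m(y_m^*)\ \ge\ h_m(y_m^*)\,(y_m-y_m^*)\ \ge\ \xi_n\,(y_m-y_m^*).
\end{equation}
Let $D_n$ be the sum of $y_m-y_m^*$ over the variables set in the first $n$ iterations. Then $D_0=0$, and $D_N=0$ by \eqref{eq:total}. For $n<N$, using \eqref{eq:inv} with $(i,j)=(i_{n+1},j_{n+1})$, we get
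\[
D_n=\Bigl(\sum_{m<i}y_m-s_{i-1}\Bigr)+\sum_{m>j}y_m\ \ge\ 0 .
\]
Add \eqref{eq:tangent} over $m$, sum by parts, and use \eqref{eq:mono}:
\begin{equation}\label{eq:abel}
G(y)-G(y^*)\ \ge\ \sum_{n=1}^{N}\xi_n\,(D_n-D_{n-1})\ =\ \sum_{n=1}^{N-1}(\xi_n-\xi_{n+1})\,D_n\ \ge\ 0 .
\end{equation}
So $y^*$ minimizes $G$. \qed

\end{document}
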